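# EXACT REGULARIZATION OF MIXED-INTEGER LINEAR PROGRAMS WITH REAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend exact regularization from linear programs to every mixed-integer linear program that has an optimal solution. The data may be irrational, the integer variables may be unbounded, and the regularization function may be any real-valued convex function for which the regularized problem is bounded below at some positive parameter. For all small positive parameters, the regularized optimal value is affine in the parameter, and every regularized solution solves the original problem and minimizes the regularization function over its solution set. With irrational data, such minimizers need not solve the regularized problem. We give a necessary and sufficient condition under which they always do. Among solvable programs, the condition holds for all right-hand sides outside a countable union of hyperplanes. It holds for all right-hand sides and costs if and only if the recession cone is generated by mixed-integer vectors.

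**Key words.** mixed-integer programming, exact regularization, Lagrange multipliers, flatness theorem, irrational data

## 1. Introduction.

We study the mixed-integer linear program (MILP)

$$\text{(P)}\qquad \underset{x}{\text{minimize}}\quad c^Tx\qquad\text{subject to}\quad Ax\le b,\quad x\in M:=\mathbb Z^d\times\mathbb R^{n-d},$$

where $0\le d\le n$, and $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $c\in\mathbb R^n$ are arbitrary. We assume that (P) has a solution. A convex function $\phi:\mathbb R^n\to\mathbb R$ and a parameter $\delta\ge0$ define the *regularized MILP*

$$(\mathrm P_\delta)\qquad \underset{x}{\text{minimize}}\quad c^Tx+\delta\phi(x)\qquad\text{subject to}\quad Ax\le b,\quad x\in M.$$

Friedlander [Fri05, Theorem 3.1] treats the case in which $d=0$ and $\phi$ has compact level sets. He shows that for all small $\delta>0$, every solution of $(\mathrm P_\delta)$ solves (P) and minimizes $\phi$ over the solutions of (P). In §3 we prove this for every $d$, with no assumption on the level sets. The threshold is given in terms of finitely many continuous problems and their Lagrange multipliers.

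With irrational data, $(\mathrm P_\delta)$ can have no solution even though $\phi$ is nonnegative and attains its minimum over the solutions of (P). In §4 we characterize the MILPs that are free of this defect. We show that the defect is confined to a null set of right-hand sides, and we identify the matrices $A$ for which it never occurs. Section 5 treats nonlinear convex objectives and constraints.

Exact regularization of linear programs (LPs) goes back to Mangasarian and Meyer [MM79], whose results also cover Lipschitz perturbations. Ferris and Mangasarian [FM91] consider convex programs, and Friedlander and Tseng [FT07] prove that regularization of a convex program is exact precisely when a selection problem has a Lagrange multiplier. González-Sanz and Nutz [GN24] compute the threshold for quadratic regularization over polytopes, and Friedlander, Kubal, Plan, and Scott [FKPS25] estimate it for Gaussian costs. These results concern continuous variables.

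For integer variables, the closest results concern exact norm penalties, which correspond to the case where (P) minimizes a constraint violation. With rational data, exactness is known for linear objectives [FAS17] and convex quadratic objectives [GAD20]. It is also known for rational data and differentiable convex objectives if the integer variables are bounded, a recession condition holds, or all variables are integer [BNP22]. Peng et al. [PKFY26] allow real data on finite unions of polyhedra. See also [LS24] for nonconvex problems.

The main difficulty here is the combination of real data and infinitely many integer assignments. The usual route to exactness is an error bound for the solution set, such as weak sharp minimality [BF93]. No such bound need hold for (P), and the conclusion of [MM79] can fail for a bounded Lipschitz perturbation (Example 3.2). That it survives for every convex perturbation appears to be new.

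We use the flatness theorem in place of an error bound, with the dimension reduction familiar from Lenstra's algorithm [Len83]. Lattice-free sets have been used before to compare convex mixed-integer programs with their relaxations; see, for example, [KM25]. Xu, Wei, and Yu [XWY26] recently proved, without rationality assumptions, that the closure of a bounded mixed-integer convex representable set is a finite union of compact convex sets. Lemmas 2.5 and 2.6 express the same finiteness principle, which we do not claim as new. We prove it in the form that we need, where the pieces are affine sections of the original constraint set.

## 2. Preliminaries.

Let $Q=\{x\mid Ax\le b\}$ and $X=Q\cap M$. Write $p^*$ and $\mathcal S$ for the optimal value and solution set of (P), and $p^*_\delta$ and $\mathcal S_\delta$ for those of $(\mathrm P_\delta)$. Two assumptions are in force throughout.

ASSUMPTION 2.1 (Solvability). *The set $\mathcal S$ is nonempty.*

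ASSUMPTION 2.2 (Convexity and finiteness). *The function $\phi:\mathbb R^n\to\mathbb R$ is convex, and $p^*_{\delta_0}>-\infty$ for some $\delta_0>0$.*

The finiteness requirement holds whenever $\phi$ is bounded below. If it fails, then $\mathcal S_\delta$ is empty for every $\delta>0$.

Define the gap $g(x)=c^Tx-p^*$ and the constant $\kappa=(p^*_{\delta_0}-p^*)/\delta_0$. Then

$$g\ge0\quad\text{and}\quad \phi+g/\delta_0\ge\kappa\qquad\text{on }X.\tag{2.1}$$

The *selection value* and the *limiting selection value* are

$$\phi^*=\inf_{x\in\mathcal S}\phi(x),\qquad v=\lim_{\epsilon\downarrow0}\ \inf\{\phi(x)\mid x\in X,\ g(x)\le\epsilon\}.$$

By (2.1), $\kappa\le v\le\phi^*<\infty$. Let $\mathcal S_\phi$ be the set of minimizers of $\phi$ over $\mathcal S$, which may be empty.

Let $\pi:\mathbb R^n\to\mathbb R^d$ be the projection onto the first $d$ coordinates. An affine subspace $L\subseteq\mathbb R^d$ is *integral* if it is the affine hull of a nonempty set of integer points. For such an $L$, define the polyhedra

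$$Q_L=\{x\in Q\mid \pi x\in L\},\qquad F_L=\{x\in Q_L\mid g(x)\le0\}.$$

A nonempty set $Z\subseteq L\cap\mathbb Z^d$ is *spread in $L$* if it is not contained in a finite union of proper affine subspaces of $L$. In that case $L=\operatorname{aff}Z$.

We rely on two classical results.

THEOREM 2.3 (Multipliers; see [Roc70, Theorem 28.2]). *Let $R\subseteq\mathbb R^n$ be a polyhedron, let $\ell$ be affine, and let $\chi:\mathbb R^n\to\mathbb R$ be convex. Suppose that $\{x\in R\mid\ell(x)\le0\}$ is nonempty and that $\chi\ge\alpha$ on it, where $\alpha\in\mathbb R$. Then $\chi+\mu\ell\ge\alpha$ on $R$ for some $\mu\ge0$.*

THEOREM 2.4 (Khinchine's flatness theorem; see [Bar02, §VII.8]). *For each $k\ge1$ there is a constant $\omega_k$ with the following property. If $D\subset\mathbb R^k$ is compact and convex, has nonempty interior, and contains no integer point, then $\max_D w^Tz-\min_Dw^Tz\le\omega_k$ for some nonzero $w\in\mathbb Z^k$.*

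LEMMA 2.5.

(a) *Every $Z\subseteq\mathbb Z^d$ is covered by finitely many integral affine subspaces $L_i$ such that $Z\cap L_i$ is spread in $L_i$.*

(b) *For every sequence in $\mathbb Z^d$, there are a subsequence and an integral affine subspace $L$ such that each tail of the subsequence is spread in $L$.*

(c) *Let $Z$ be spread in $L$, and let $D$ be a convex set with $\operatorname{aff}D=L$. If every affine function that is bounded on $D$ is bounded on $Z$, then $D$ contains an integer point.*

*Proof.* (a) The empty set needs no subspaces. Otherwise, use induction on $\dim\operatorname{aff}Z$. If $Z$ is spread in $\operatorname{aff}Z$, that subspace suffices. If not, $Z$ is a finite union of sets whose affine hulls have smaller dimension, and the induction hypothesis applies to each.

(b) Among the affine subspaces that contain the $k$th term for infinitely many $k$, choose one of least dimension. Call it $L$, and keep the terms that lie in it. If finitely many proper affine subspaces of $L$ covered a tail, one of them would contradict the choice of $L$.

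(c) If $L$ is a point, then $D=L=Z$. Otherwise, identify $L$ with $\mathbb R^k$ by an affine bijection that maps $L\cap\mathbb Z^d$ onto $\mathbb Z^k$. Suppose that $D$ has no integer point. Choose full-dimensional polytopes $D_1\subseteq D_2\subseteq\cdots\subseteq D$ whose union is dense in $D$, and let $w_j$ be the vector that Theorem 2.4 gives for $D_j$.

Each $w_j^Tz$ varies by at most $\omega_k$ on a fixed ball in $D_1$, so the integer vectors $w_j$ are bounded. Some $w$ therefore occurs infinitely often. Then $w^Tz$ is bounded on $D$, and hence on $Z$. Because it is integer valued on $Z$, finitely many hyperplanes cover $Z$. This is a contradiction. □

The next lemma says that integrality can be restored at arbitrarily small cost on a subspace in which a sublevel set is spread.

LEMMA 2.6. *Let $K\subseteq\mathbb R^n$ be convex, and let $h_1,h_2:K\to\mathbb R$ be convex functions that are bounded above on a set $T\subseteq K\cap M$. Suppose that $\pi T\cap L$ is spread in $L$. Then for every $x\in K$ with $\pi x\in L$ and every $\eta>0$, there is an $x'\in K\cap M$ such that $h_j(x')\le h_j(x)+\eta$ for $j=1,2$.*

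*Proof.* Let $Z=\pi T\cap L$, let $\beta$ bound both functions on $T$, and let $\theta\in(0,1)$. The set $D=(1-\theta)\pi x+\theta\operatorname{conv}Z$ satisfies the hypotheses of Lemma 2.5(c), so it contains an integer point. That point equals $\pi x'$ for some $x'=(1-\theta)x+\theta u$ with $u\in\operatorname{conv}T$. Thus $x'\in K\cap M$ and $h_j(x')\le(1-\theta)h_j(x)+\theta\beta$. Take $\theta$ small. □

## 3. Main result.

We can now extend [Fri05, Theorem 3.1].

THEOREM 3.1. *Under Assumptions 2.1 and 2.2, there is a $\bar\delta>0$ such that for all $\delta\in(0,\bar\delta)$,*

$$p^*_\delta=p^*+\delta v,\qquad \mathcal S_\delta=\{x\in\mathcal S\mid\phi(x)=v\},\tag{3.1}$$

*and*

$$(1-\delta/\bar\delta)\,(c^Tx-p^*)\le c^Tx+\delta\phi(x)-p^*_\delta\qquad\text{for all }x\in X.\tag{3.2}$$

*In particular, every element of $\mathcal S_\delta$ solves* (P) *and minimizes $\phi$ over $\mathcal S$. If $v=\phi^*$, then $\mathcal S_\delta=\mathcal S_\phi$. Otherwise $\mathcal S_\delta$ is empty.*

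*Proof.* We begin by constructing finitely many continuous selection problems. Fix $s\in\mathcal S$, and let

$$T=\{x\in X\mid g(x)\le1,\ \phi(x)\le\phi(s)\}.\tag{3.3}$$

Let $L_1,\dots,L_N$ be the subspaces that Lemma 2.5(a) gives for $\pi T$. The polyhedra $Q_i:=Q_{L_i}$ are nonempty and cover $T$. Lemma 2.6, applied to $g$ and $\phi$, shows that both inequalities in (2.1) hold on each $Q_i$.

The LP value $\gamma_i=\min_{Q_i}g$ is therefore attained and nonnegative. The continuous selection problem

$$(\mathrm P^i_\phi)\qquad\underset{x}{\text{minimize}}\quad\phi(x)\qquad\text{subject to}\quad x\in Q_i,\quad g(x)\le\gamma_i$$

is feasible, and its value $v_i$ is at least $\kappa-\gamma_i/\delta_0$. Theorem 2.3 gives $\mu_i\ge0$ with

$$\phi+\mu_i(g-\gamma_i)\ge v_i\qquad\text{on }Q_i.\tag{3.4}$$

Let $\hat v=\min\{v_i\mid\gamma_i=0\}$. Some $Q_i$ contains $s$, so $\hat v$ is defined and $\hat v\le\phi(s)$. If $\gamma_i=0$ and $x$ is feasible for $(\mathrm P^i_\phi)$, then Lemma 2.6 gives, for each $\eta>0$, a point $x'\in X$ with $g(x')\le\eta$ and $\phi(x')\le\phi(x)+\eta$. Hence $v\le\phi(x)$, and so

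$$\kappa\le v\le\hat v\le\phi(s).\tag{3.5}$$

Define $\bar\delta=1/\bar\mu$, where

$$\bar\mu=\max\Big\{\frac1{\delta_0}+\hat v-\kappa,\quad\max_i\mu_i,\quad\max_{i:\,\gamma_i>0}\frac{\hat v-v_i}{\gamma_i}\Big\}>0.\tag{3.6}$$

The last entry is omitted if every $\gamma_i$ is zero. We claim that

$$\phi(x)+\bar\mu g(x)\ge\hat v\qquad\text{for all }x\in X.\tag{3.7}$$

*Case 1: $x\notin T$.* If $\phi(x)>\phi(s)$, then (3.7) follows from (3.5) and $g(x)\ge0$. Otherwise $g(x)>1$, and (2.1) and (3.6) give

$$\phi(x)+\bar\mu g(x)\ge\kappa+(\bar\mu-1/\delta_0)g(x)\ge\kappa+(\hat v-\kappa)=\hat v.$$

*Case 2: $x\in T$.* Then $x\in Q_i$ for some $i$, and $g(x)\ge\gamma_i$. By (3.4),

$$\phi(x)+\bar\mu g(x)\ge\phi(x)+\mu_i(g(x)-\gamma_i)+\bar\mu\gamma_i\ge v_i+\bar\mu\gamma_i.$$

The right-hand side is at least $\hat v$. This follows from the definition of $\hat v$ if $\gamma_i=0$, and from (3.6) if $\gamma_i>0$.

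This proves (3.7), which implies $v\ge\hat v$. By (3.5), $v=\hat v$. For $0<\delta<\bar\delta$ and $x\in X$, write

$$c^Tx+\delta\phi(x)-(p^*+\delta v)=\delta\big(\phi(x)+\bar\mu g(x)-v\big)+(1-\delta\bar\mu)g(x).\tag{3.8}$$

Both terms on the right are nonnegative. By the definition of $v$, there are $x_k\in X$ with $g(x_k)\to0$ and $\phi(x_k)\to v$, and both terms tend to zero along this sequence. Thus $p_\delta^*=p^*+\delta v$, and (3.2) follows. Both terms vanish exactly when $g(x)=0$ and $\phi(x)=v$, which proves (3.1). The remaining statements follow from $v\le\phi^*$. □

If $\phi$ has compact level sets, the sequence $x_k$ has a cluster point in $\mathcal S$. Then $v=\phi^*$ and $\mathcal S_\delta=\mathcal S_\phi\neq\emptyset$ for $0<\delta<\bar\delta$. Taking $d=0$ recovers the result of [Fri05].

The next two examples use the density of $\mathbb Z+\sqrt2\,\mathbb Z$ in $\mathbb R$.

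EXAMPLE 3.2 (Lipschitz continuity cannot replace convexity). Consider

$$\text{minimize}\quad t\qquad\text{subject to}\quad t\ge0,\quad t\ge z_1-\sqrt2z_2,\quad z\in\mathbb Z^2.$$

Choose distinct $z^k\in\mathbb Z^2$ such that $\tau_k=z_1^k-\sqrt2z_2^k\in(0,1]$ tends to zero. The feasible points $(z^k,\tau_k)$ have gaps that tend to zero, but each is at distance at least one from $\mathcal S$. The function

$$\psi(z,t)=-\sup_k\ \max\{0,\ \sqrt{\tau_k}-\|z-z^k\|_\infty\}$$

is bounded and Lipschitz. It equals $-\sqrt{\tau_k}$ when $z=z^k$, and zero at every other integer $z$. For each $\delta>0$, the problem regularized by $\psi$ has optimal value $\min_k(\tau_k-\delta\sqrt{\tau_k})$, which is negative and attained. It therefore has solutions, and none of them lies in $\mathcal S$.

EXAMPLE 3.3 (The case $v<\phi^*$). Minimize $t$ subject to $t\ge|z_1-\sqrt2z_2|$ and $z\in\mathbb Z^2$. Then $\mathcal S=\{0\}$. For $\phi(z,t)=\max\{0,1-z_1\}$, we have $\phi^*=1$ and $v=0$.

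## 4. Full exactness.

We call (P) *fully exact* if $v=\phi^*$ for every $\phi$ that satisfies Assumption 2.2. By Theorem 3.1, each such $\phi$ then gives $p^*_\delta=p^*+\delta\phi^*$ and $\mathcal S_\delta=\mathcal S_\phi$ for all small $\delta>0$.

This property depends only on the sets of $\epsilon$-optimal integer assignments,

$$Z_\epsilon=\{\pi x\mid x\in X,\ g(x)\le\epsilon\},\qquad\epsilon\ge0.$$

An integral affine subspace $L$ is *critical* if $Z_\epsilon\cap L$ is spread in $L$ for every $\epsilon>0$. We set $\operatorname{aff}\emptyset=\emptyset$.

THEOREM 4.1. *Under Assumption 2.1, the following are equivalent.*

(a) (P) *is fully exact.*

(b) *For every integral affine subspace $L$, there is an $\epsilon>0$ such that $Z_\epsilon\cap L\subseteq\operatorname{aff}(Z_0\cap L)$.*

(c) *For every critical subspace $L$, $\operatorname{aff}\pi F_L=L$.*

*If these fail, there is a nonnegative piecewise linear convex $\phi$ for which $\mathcal S_\phi\ne\emptyset$ but $\mathcal S_\delta=\emptyset$ for all $\delta>0$.*

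*Proof.* (a) ⇒ (b). Suppose that (b) fails for $L=\{z\mid Ez=e\}$, where $E$ and $e$ have integer entries. Let $L'=\operatorname{aff}(Z_0\cap L)$. There are $x_k\in X$ with $g(x_k)\to0$ and $\pi x_k\in L\setminus L'$.

If $L'$ is nonempty, it is defined by finitely many equations with integer coefficients. Along a subsequence, the points $\pi x_k$ violate the same equation on the same side. We thus obtain $a\in\mathbb Z^d$ and $\beta\in\mathbb Z$ such that $a^Tz=\beta$ on $L'$ and $a^T\pi x_k\ge\beta+1$. If $L'$ is empty, take $a=0$ and $\beta=-1$. Define

$$\phi(x)=\max\{0,\ \beta+1-a^T\pi x,\ \|E\pi x-e\|_\infty\}.$$

This function takes positive integer values on $\mathcal S$, so $\phi^*\ge1$ and $\mathcal S_\phi\ne\emptyset$. It vanishes at each $x_k$, so $v=0$ and (a) fails. Moreover, $p_\delta^*=p^*$ for every $\delta>0$, and this value is not attained. This also proves the last statement.

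(b) ⇒ (c). If $L$ is critical, then for small $\epsilon>0$,

$$L=\operatorname{aff}(Z_\epsilon\cap L)\subseteq\operatorname{aff}(Z_0\cap L)\subseteq\operatorname{aff}\pi F_L\subseteq L.$$

(c) ⇒ (a). Suppose that $v<\phi^*$, and choose $x_k\in X$ with $g(x_k)\to0$ and $\phi(x_k)\to v$. By Lemma 2.5(b), we may assume that every tail of $(\pi x_k)$ is spread in one subspace $L$. This subspace is critical, so $\operatorname{aff}\pi F_L=L$. In particular, $F_L$ is nonempty.

If $\phi\ge\phi^*$ on $F_L$, then Theorem 2.3 gives $\phi+\mu g\ge\phi^*$ on $Q_L$, which fails at $x_k$ for large $k$. Hence

$$O=\{x\in F_L\mid\phi(x)<\phi^*\}$$

is nonempty. It is convex and open relative to $F_L$, so $\operatorname{aff}O=\operatorname{aff}F_L$. The convex set $D=\pi O$ therefore has affine hull $L$. It has no integer point, because a point of $O\cap M$ would be a solution of (P) with $\phi<\phi^*$.

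Let $\lambda$ be an affine function with $|\lambda|\le\beta$ on $D$. The convex function

$$\chi(x)=\max\{\phi(x)-\phi^*,\ \beta-\lambda(\pi x)\}$$

is nonnegative on $F_L$. By Theorem 2.3, $\chi+\mu g\ge0$ on $Q_L$ for some $\mu\ge0$. For large $k$ we have $\phi(x_k)-\phi^*+\mu g(x_k)<0$, and so $\lambda(\pi x_k)\le\beta+\mu g(x_k)$. The same argument applies to $-\lambda$. Thus $\lambda$ is bounded on the set $\{\pi x_k\}$, which is spread in $L$. Lemma 2.5(c) now gives an integer point in $D$, a contradiction. □

Condition (b) is weaker than requiring $Z_\epsilon=Z_0$ for some $\epsilon>0$. The latter fails in Example 3.2, yet that MILP is fully exact. Indeed, (b) is trivial when $L$ is a point, and $Z_0$ affinely spans the plane. On the integer points of an integral line, $z_1-\sqrt2z_2$ runs through a nonconstant two-sided arithmetic progression, so infinitely many of these points belong to $Z_0$.

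### 4.1. Almost every right-hand side.

The behavior in Example 3.3 is exceptional, whatever the matrix and the cost.

THEOREM 4.2. *For every $A$, $c$, and $d$, there is a countable union of hyperplanes $\mathcal B\subset\mathbb R^m$ such that* (P) *is fully exact whenever it has a solution and $b\notin\mathcal B$.*

*Proof.* For an integral affine subspace $L$, let $W_L=\pi^{-1}(L)$, and let $U_L$ be the linear subspace parallel to $W_L$. For a set $J$ of row indices, call $(J,L)$ *independent* if the submatrix $A_J$ maps $U_L$ onto $\mathbb R^J$. This property passes to subsets of $J$.

Let $Y_L$ be the set of $y\in\mathbb R^m$ such that $(\operatorname{supp}y,L)$ is independent and $c+A^Ty\perp U_L$. Each support admits at most one such $y$, so $Y_L$ is finite. For $y\in Y_L$, the function $(c+A^Ty)^Tx$ has a constant value $\alpha(y,L)$ on $W_L$. None of these objects depends on $b$.

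We place two kinds of hyperplanes in $\mathcal B$:

1. For each pair $(J,L)$ that is not independent, a hyperplane containing the proper affine subspace $\{b\mid b_J\in A_JW_L\}$.
2. For all $L$ and $L'$, and all $y\in Y_L$ and $y'\in Y_{L'}$ with $y\ne y'$, the hyperplane $\{b\mid\alpha(y,L)-b^Ty=\alpha(y',L')-b^Ty'\}$.

There are countably many integral affine subspaces, so this family is countable.

Let $b\notin\mathcal B$. If $x\in Q_L$ and $I(x)$ is the set of rows active at $x$, then $(I(x),L)$ is independent by item 1. Suppose that $x$ minimizes $c^Tx$ over $Q_L$. LP duality gives a multiplier $y\ge0$, supported in $I(x)$, with $c+A^Ty\perp U_L$. Then $y\in Y_L$, and

$$c^Tu=\alpha(y,L)-b^Ty+y^T(b-Au)\qquad\text{for all }u\in W_L.$$

The LP therefore has value $\alpha(y,L)-b^Ty$ and solution set $\{u\in Q_L\mid A_Ju=b_J\}$, where $J=\operatorname{supp}y$.

Now let $L$ be critical. Lemma 2.6, with $T=\{x\in X\mid g(x)\le1\}$ and $h_1=h_2=g$, shows that $g\ge0$ on $Q_L$. Because $Z_\epsilon\cap L\ne\emptyset$ for every $\epsilon>0$, the LP over $Q_L$ has value $p^*$ and nonempty solution set $F_L$. Take $s\in\mathcal S$ and $L'=\{\pi s\}$. The LP over $Q_{L'}$ also has value $p^*$.

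By item 2, the multipliers of these two LPs are equal. Let $J$ be their common support. Then $(J,L')$ is independent, which means that $A_J$ maps $\ker\pi$ onto $\mathbb R^J$. Hence the affine set

$$H=\{u\in W_L\mid A_Ju=b_J\}$$

satisfies $\pi H=L$.

Finally, $F_L=Q\cap H$. Take $x\in F_L$. Independence of $(I(x),L)$ gives $r\in U_L$ with $A_Jr=0$ and $A_{I(x)\setminus J}\,r<0$. For small $t>0$, the point $x+tr$ lies in $H$ and strictly satisfies every inequality outside $J$. Thus $\operatorname{aff}F_L=H$, and Theorem 4.1(c) holds. □

### 4.2. Every right-hand side and cost.

We next determine the matrices that admit no exceptions.

THEOREM 4.3. *Fix $A$ and $d$. Problem* (P) *is fully exact for all $b$ and $c$ for which it has a solution if and only if the cone $C=\{r\mid Ar\le0\}$ is generated by finitely many vectors in $M$.*

*Proof. Sufficiency.* We use Meyer's decomposition argument [Mey74]. Write $Q=\Pi+C$, where $\Pi$ is a polytope and $C$ is generated by $r_1,\dots,r_k\in M$. If $s\in\mathcal S$, then $s+r_i\in X$, so $c^Tr_i\ge0$. The set

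$$X^0=\Big(\Pi+\sum_i[0,1]\,r_i\Big)\cap M$$

is a compact subset of $X$. Every $x\in X$ has the form $x^0+\sum_in_ir_i$, with $x^0\in X^0$ and integers $n_i\ge0$.

Consider the finitely many numbers $c^Tr_i$ and $\min\{g(u)\mid u\in X^0,\ \pi u=z\}$, where $z\in\pi X^0$. Choose $\epsilon>0$ below all the positive ones. If $g(x)\le\epsilon$, then $n_ic^Tr_i=0$ for each $i$, and some $s^0\in\mathcal S$ has $\pi s^0=\pi x^0$. The point $s^0+\sum_in_ir_i$ belongs to $\mathcal S$ and has projection $\pi x$. Thus $Z_\epsilon=Z_0$, and Theorem 4.1(b) holds.

*Necessity.* Suppose that $C$ has no such generators. We first show that $\pi(\operatorname{span}G)$ fails to be a rational subspace for some face $G$ of $C$. Otherwise, the vectors with rational projection are dense in the span of every face. We can then choose such vectors to form a basis of the lineality space, and one such vector in the relative interior of each face. Together with the negatives of the basis vectors, they generate $C$. Positive scaling puts them in $M$, a contradiction.

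Fix such a face $G$, and let $V$ be the smallest rational subspace containing $\pi(\operatorname{span}G)$. Countably many proper subspaces of $\operatorname{span}G$ cannot cover $G$. We may therefore choose $r\in G$ so that $\pi r$ lies in no proper rational subspace of $V$. In a basis of the lattice $V\cap\mathbb Z^d$, the coordinates of $\pi r$ are linearly independent over $\mathbb Q$. Kronecker's theorem [HW79, Theorem 444] states that the positive real multiples of such a vector are dense modulo the lattice. Hence

$$\{z-t\,\pi r\mid z\in V\cap\mathbb Z^d,\ t\ge0\}\quad\text{is dense in }V.\tag{4.1}$$

Let $a_j^T$ denote the rows of $A$, and let $I$ index those that vanish on $G$. Then $\operatorname{span}G=\ker A_I$, so $V\not\subseteq\pi(\ker A_I)$. Choose a minimal $J\subseteq I$ with $V\not\subseteq\pi(\ker A_J)$. This set is nonempty; fix $i\in J$.

By minimality, there is a linear map $\Lambda:V\to\ker A_{J\setminus\{i\}}$ with $\pi\Lambda e=e$ for all $e\in V$. The functional $a_i^T\Lambda$ is nonzero, since otherwise $\Lambda V\subseteq\ker A_J$. The subspace $V_0=V\cap\pi(\ker A_J)$ is proper in $V$ and contains $\pi r$.

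Set $b_j=0$ for $j\in J$, $b_j=1$ for $j\notin J$, and $c=-\sum_{j\in J}a_j$. Then $c^Tx\ge0$ on $Q$, with equality exactly when $A_Jx=0$. Thus $0\in\mathcal S$ and $Z_0\cap V\subseteq V_0$.

The set $\{e\in V\setminus V_0\mid a_i^T\Lambda e<0\}$ is a nonempty open cone in $V$. By (4.1), it contains a sequence $e_k=z_k-t_k\pi r$ that tends to zero, with $z_k\in V\cap\mathbb Z^d$ and $t_k\ge0$. Let $x_k=t_kr+\Lambda e_k$. Then $\pi x_k=z_k\in V\setminus V_0$, and

$$a_j^Tx_k=0\ \ (j\in J\setminus\{i\}),\qquad a_i^Tx_k=a_i^T\Lambda e_k<0,\qquad a_j^Tx_k\le a_j^T\Lambda e_k\ \ (j\notin J).$$

So $x_k\in X$ for large $k$, and $g(x_k)=-a_i^T\Lambda e_k\to0$. Theorem 4.1(b) fails for $L=V$. □

The condition of Theorem 4.3 holds if $d=0$, if $A$ is rational, or if $C=\{0\}$.

## 5. Convex programs.

In this section we replace $Q$ by a convex set $K$ and $c^Tx$ by a convex function $f:K\to\mathbb R$. Accordingly, $X=K\cap M$ and $g=f-p^*$. The function $\phi$ need only be real valued and convex on $K$. Exactness can now fail, but it is still decided by finitely many continuous problems.

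THEOREM 5.1. *Suppose that $\mathcal S\ne\emptyset$ and that $p^*_{\delta_0}>-\infty$ for some $\delta_0>0$. There are a $\delta_1>0$ and integral affine subspaces $L_1,\dots,L_N$ such that, with $K_i=\{x\in K\mid\pi x\in L_i\}$,*

$$p^*_\delta=\min_{1\le i\le N}\ \inf_{K_i}\,(f+\delta\phi)\qquad\text{for all }\delta\in[0,\delta_1].\tag{5.1}$$

*Moreover, $p^*_\delta=p^*+\delta\phi^*$ for some $\delta>0$ if and only if, for each $i$, there is a $\mu_i\ge0$ with $\phi+\mu_ig\ge\phi^*$ on $K_i$. In that case $\mathcal S_\delta=\mathcal S_\phi$ for all small $\delta>0$.*

*Proof.* Define $T$ by (3.3), and apply Lemma 2.5(a) to $\pi T$. Lemma 2.6 gives "$\le$" in (5.1) for every $\delta\ge0$. In particular, $g\ge0$ on each $K_i$. Equality holds at $\delta=0$ because $s\in T$.

Let $\delta>0$, and let $x\in X$ have regularized objective value at most that of $s$. Then $\phi(x)\le\phi(s)$, and (2.1) gives

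$$(1-\delta/\delta_0)\,g(x)\le\delta\,(\phi(s)-\kappa).$$

Thus $x\in T$ when $\delta\le\delta_1:=(1+1/\delta_0+\phi(s)-\kappa)^{-1}$. The sets $K_i$ cover $T$, so (5.1) follows.

If $p^*_\delta=p^*+\delta\phi^*$ for some $\delta>0$, then the inequality "$\le$" shows that $\mu_i=1/\delta$ works. Conversely, given the $\mu_i$, choose $\delta\in(0,\delta_1]$ with $\delta\mu_i\le1$ for all $i$. Then (5.1) gives $p^*_\delta\ge p^*+\delta\phi^*$, and the points of $\mathcal S$ give the reverse inequality. Identity (3.8), with $f(x)$, $\phi^*$, and $1/\delta$ in place of $c^Tx$, $v$, and $\bar\mu$, proves the last statement for all smaller positive parameters. □

For $d=0$, the only piece is $K$, and the criterion is the Lagrange multiplier condition of [FT07].

## 6. Discussion.

Theorem 3.1 has a counterpart for norm penalties with real data. Suppose that the system $Bx=e$ has a solution in $X=Q\cap M$, that $\phi:\mathbb R^n\to\mathbb R$ is convex, and that

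$$\theta(\rho)=\inf_{x\in X}\ \big\{\phi(x)+\rho\|Bx-e\|_\infty\big\}$$

is finite for some $\rho>0$. Minimizing $\|Bx-e\|_\infty$ over $X$ is a solvable MILP in one more variable, and its regularized value is $\delta\,\theta(1/\delta)$. By (3.1), $\theta$ is constant for all large $\rho$. The best penalty bound is therefore reached at a finite parameter, even when it is strictly below the constrained optimal value.

Formula (3.6) does not give an a priori threshold, because the subspaces $L_i$ depend on the global behavior of $\phi$. Some dependence of this kind is unavoidable. Minimize $t$ over $(z,t)\in\mathbb Z\times[0,\infty)$, and for integers $k\ge2$ define

$$\phi_\infty=\max\{0,\ 1+2^{-z}-t\},\qquad\phi_k=\max\{\phi_\infty,\ 1+2^{-k}+k^2(z-k-1)-kt\}.$$

For $\phi_\infty$ we may take $\bar\delta=1$. For $\phi_k$ we have $v=\phi^*=1+2^{-k}$, and $\phi_k(k+1,t)=v-kt$ at $t=2^{-k-1}/k$. Hence $\bar\delta\le1/k$. Yet $\phi_k=\phi_\infty$ wherever $z\le k-1$ and $t\ge-k$. Even with one integer variable, the values of a nonnegative convex $\phi$ on a bounded set need not certify any positive threshold.
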